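# Recovering Embeddings from the Support of a Gamma-Process Hypergraph: Thresholds at Orders Three and Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric models of high-order interactions embed each participant by the logarithm of its sociability, the weight that generates the interactions. The data show which interactions are present, but not how often the model drew each one. We determine how much of the embedding this pattern retains, for a product of $K$ Gamma processes with fixed concentration and a growing number of draws. For $K=2$, not even the most sociable nodes can be recovered consistently. For $K=3$, they can, but typical nodes cannot, and revealing the number of draws removes the obstruction. For $K\ge4$, both typical nodes and the number of draws can be recovered. We prove matching upper and lower bounds on the Bayes risk. For the number of draws we also obtain the exact constant when $K\ge 4$. When several communities are merged by their stick-breaking indices, recovery fails at every order.

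## 1. Introduction

Records of purchases, messages and accidents link several kinds of objects at once. Wang et al. (2022) embed these objects with NESH, a model built on the tensor process of Tillinghast and Zhe (2021). Gamma processes assign sociabilities to the nodes, and a Poisson point process draws tuples of nodes. The distinct tuples become the observed interactions, and the log-sociabilities serve as the embeddings. The design is meant to tie the embeddings to the pattern of present interactions.

The existing theory counts the interactions that this prior produces. It does not address the converse question: *does the pattern of present interactions determine the embeddings?* The difficulty is that the multiplicities of the point process are latent. A tuple drawn once looks the same as a tuple drawn a million times. When the concentration is fixed and the sample is large, most tuples are either present or absent with near certainty, and only a thin layer between these two groups remains random.

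In this paper, we answer the question and find that the order $K$ is decisive. Our contributions are as follows.

- **Embeddings.** We find the order of the Bayes risk at every level of sociability, from the top few nodes down to all but an $\varepsilon$ fraction of the active nodes.
- **Number of draws.** We show that the latent number of draws $n$ can be estimated with vanishing relative error exactly when $K\ge4$, and we compute the asymptotic risk.
- **Communities.** In the merged model of NESH, one community hides another with positive limiting probability. For $K=2$ and two communities, this probability is $1/2-1/\pi$.

For a single community with about $D$ active nodes per type, consistent recovery is possible in the following cases.

| Order | Top $o(D)$ nodes | Typical nodes | Typical nodes, given $n$ | $n$ |
|---|---|---|---|---|
| $K=2$ | no | no | not studied | no |
| $K=3$ | yes | no | yes | no |
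| $K\ge4$ | yes | yes | yes | yes |

## 2. Background

Fix $\alpha>0$ and $K\ge2$. Let $W_1,\dots,W_K$ be independent Gamma processes with Lebesgue base measure on $[0,\alpha]$. The atoms of $W_k$ are the nodes of type $k$. A node $a$ has weight $w_a$ and *depth* $x_a=-\log w_a$. The depths of each type form a Poisson process on $\mathbb R$ with intensity
$$\nu(x)=\alpha\exp(-e^{-x}).$$
Let $S_k$ be the total mass of $W_k$. A node of type $k$ has sociability $\omega_a=w_a/S_k$ and embedding $u_a=\log\omega_a$.

Let $T$ be a Poisson point process with mean measure $t\,W_1\times\dots\times W_K$, and put $L=\log t$. A cell $i=(i_1,\dots,i_K)$ has rate $\lambda_i=e^{z_i}$, where
$$z_i=L-\sum_k x_{i_k}.$$
Given the weights, cells are present independently with probabilities $1-e^{-\lambda_i}$. We observe the set $\mathcal E$ of present cells. A node is *active* if it belongs to a present cell. Each type has about $\alpha L$ active nodes.

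The number of draws $n=|T|$ is Poisson with mean $e^\ell$, where
$$\ell=L+\sum_k\log S_k .$$
Given $n$ and the weights, the draws are independent samples from a product of $K$ Dirichlet processes. This is the normalized sampling scheme of NESH with $R=1$ community, and $t$ controls the sample size.

## 3. Model

### 3.1 The Recovery Problem

We keep $\alpha$ fixed and let $t\to\infty$. The sparsity bounds of Wang et al. concern the different limit $\alpha\to\infty$ with $t=1$. Ours is motivated by their experiments, where $\alpha\le3$ and there are thousands of interactions. We use the exact law of the support $\mathcal E$, and we do not use event time-stamps.

To separate highly sociable nodes from the rest, we clip the embeddings at level $-d$. Put $f_a=(u_a+d)_+$. On average, $\alpha d+O(1)$ nodes of each type have $f_a>0$. We define
$$\mathcal R(d)=\frac1d\,\mathbb E\sum_{a\text{ active, type }1}\operatorname{Var}(f_a\mid\mathcal E).$$
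Up to a constant factor, this is the smallest mean squared error per node that any estimator can achieve on the top $\alpha d$ nodes. We write $\mathcal R_n(d)$ for the same quantity with conditioning on $(\mathcal E,n)$.

### 3.2 Theoretical Analysis of Recovery

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. There is $d_0$ such that, for all large $t$ and uniformly over $d_0\le d\le(1-\varepsilon)L$,*
$$\mathcal R(d)\asymp\begin{cases}d,&K=2,\\ L^{2-K}+d^2L^{1-K},&K\ge3.\end{cases}$$
*For $K\ge3$, we also have $\mathcal R_n(d)=O(L^{2-K})$. The constants depend only on $\alpha,K,\varepsilon$.*

**Theorem 3.2.** *For $K\in\{2,3\}$, $\mathbb E\operatorname{Var}(\ell\mid\mathcal E)\asymp1$. For $K\ge4$,*
$$\mathbb E\operatorname{Var}(\ell\mid\mathcal E)\sim\frac{(K-1)!}{\alpha^KJ}\,L^{3-K},\qquad J=\zeta(2)\,\frac{d^2}{ds^2}\log\big(\Gamma(s)\zeta(s)\big)\Big|_{s=2}\approx2.516.$$
*An estimator $\hat n(\mathcal E)$ with $\hat n/n\to1$ in probability exists if and only if $K\ge4$.*

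*Proof sketch.* The informative cells lie near the hyperplane $\sum_kx_{i_k}=L$. There are about $L^{K-1}$ of them, and each node meets about $L^{K-2}$. This accounts for the term $L^{2-K}$.

For $K=2$, any deformation of the depths of one type can be offset by a deformation of the other. For $K\ge3$, Cauchy's functional equation allows only affine deformations. One nontrivial deformation survives, a dilation by a factor $1+\gamma$. It preserves the hyperplane and changes the thickness of the random layer, so it becomes detectable at $\gamma\asymp L^{(1-K)/2}$. It moves a node of depth $d$ by $\gamma d$, and it moves $\ell$ by $\gamma L$.

To make this rigorous, we show that the posterior is log-concave and bound its variances on both sides through its Hessian. The main step is a stability estimate for Cauchy's equation on random sets. The details are in Appendices A–D.

### 3.3 Merged Communities

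For $R\ge2$, NESH takes independent $\mathrm{GEM}(\alpha)$ sequences $(\omega^k_{rj})_{j\ge1}$ and identifies nodes with the same index $j$. In the Poisson version, community $r$ draws the cell $i\in\mathbb N^K$ at rate $(t/R)\prod_k\omega^k_{ri_k}$. Let $\mathcal E_r$ be its set of present cells. We observe $\mathcal E=\bigcup_r\mathcal E_r$, including the indices.

For independent standard Brownian motions $B_1,\dots,B_K$, define
$$p_K=\mathbb P\Big(\sum_kB_k(s_k)>0\ \text{ whenever all } s_k\ge0\text{ and }\sum_ks_k=1\Big).$$

**Theorem 3.3.** *For fixed $K,R\ge2$, we have $\mathbb P(\mathcal E_2\subseteq\mathcal E_1)\to p_K>0$, and $p_2=\frac14-\frac1{2\pi}$. The mean sociability $\bar\omega=R^{-1}\sum_r\omega^1_{r1}$ of the first node satisfies*
$$\liminf_{t\to\infty}\mathbb E\operatorname{Var}(\bar\omega\mid\mathcal E)\ge\frac{p_K\,\alpha}{2R^2(1+\alpha)^2(2+\alpha)}.$$

Since $\bar\omega$ is invariant under permutations of the communities, this failure is not caused by label switching. The proof is in Appendix E.

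## 4. Algorithm

The risks $\mathcal R(d)$ and $\mathbb E\operatorname{Var}(\ell\mid\mathcal E)$ are attained by posterior means. After the inactive nodes of each type are pooled, the posterior is the explicit log-concave density (3), in about $K\alpha L$ dimensions. When $n$ is known and $K\ge3$, we take the posterior mean of a clipped version of $u_a/\ell$ and multiply it by $\log n$. The ratio cancels the dilation. For $K=2$, an estimator based on degrees already attains the optimal order.

## 5. Related Work

The tensor process extends the random graphs of Caron and Fox (2017), from whom we take the device of pooling inactive nodes. Tillinghast and Zhe (2021), Tillinghast et al. (2021) and Wang et al. (2022) study the sparsity of such processes. At fixed $\alpha$ the model is edge exchangeable, and Janson (2018) studies the simple graphs that edge-exchangeable models produce. Veitch and Roy (2019) estimate the generating graphex, and Naulet et al. (2021) estimate the global parameters of the Caron–Fox model. We know of no earlier result on recovering the sociabilities or the number of draws from the support at fixed concentration.

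The closest results on node parameters concern the hypergraph $\beta$-model, which has a logistic link. With $D$ nodes and bounded parameters, Nandy and Bhattacharya (2023) obtain the optimal squared error $D^{1-K}$ per node. Vojnović and Wang (2026) allow general designs, with an error bound that grows exponentially in the parameter range. Here the range is of order $D$, so bounds of this kind are uninformative, and both the rates and the thresholds change. Wang and Li (2020) point out that noise can help in estimating a tensor from binary entries, which is also why the dilation is detectable here. Hendrickx et al. (2019) and Chen (2023) express errors for pairwise comparisons through effective resistances. Lemma C.1 can be read as a higher-order resistance estimate.

Our variance bounds are forms of the Brascamp–Lieb (1976) and van Trees inequalities (Gill and Levit, 1995). The stability argument borrows the doubling idea of Hyers (1941) and the averaging idea of Blum et al. (1993). The random-walk view of stick-breaking is standard for the Bernoulli sieve (Gnedin et al., 2010), and the value of $p_2$ follows from a formula of Slepian (1961).

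## 6. Conclusion

For a single community, the support determines the leading embeddings from order three onward. From order four onward, it also determines typical embeddings and the number of draws. Merging communities by index destroys consistency at every order. All risks here are averaged over the prior. We have not determined the limiting constant for $K=3$, or the risk for the least sociable $\varepsilon$ fraction of the active nodes.

# Appendix

We first recall two variance inequalities and describe the posterior, and then prove the theorems. Throughout, $L$ is large, and $c,C>0$ depend only on the fixed parameters. We write $D_hf=h\cdot\nabla f$.

## A. Two variance inequalities

**Lemma A.1.** *Let $x$ have density proportional to $e^{-U}$ on $\mathbb R^m$. Suppose $U$ is smooth and convex, and its first two derivatives have all moments. Let $Q(h)=h^\top\nabla^2U(x)h$, and let $f$ be Lipschitz. For every $\delta>0$,*
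$$\operatorname{Var}f\le\mathbb E\sup_{h\ne0}\frac{(D_hf)^2}{Q(h)+2\delta|h|^2}+4\delta\operatorname{Lip}(f)^2\,\mathbb E|x|^4.\tag{1}$$
*If $V_a=\varphi_a(x_a)$, where each $\varphi_a$ is smooth with bounded first and second derivatives, then*
$$(\mathbb E D_Vf)^2\le\operatorname{Var}f\cdot\mathbb E\Big[Q(V)+\sum_a\varphi_a'(x_a)^2\Big].\tag{2}$$

*Proof.* The Brascamp–Lieb inequality states that $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ when $\nabla^2U$ is positive definite. Let $x'$ be an independent copy of $x$, and put $\pi=e^{-\delta(|x|^2+|x'|^2)}$. Split $\operatorname{Var}f=\frac12\mathbb E(f(x)-f(x'))^2$ using $1=\pi+(1-\pi)$.

The first part equals $(\mathbb Ee^{-\delta|x|^2})^2$ times the variance under the potential $U+\delta|x|^2$. Brascamp–Lieb bounds it by the first term of (1). For the second part, use $1-\pi\le\delta(|x|^2+|x'|^2)$.

For (2), put $s=D_VU-\operatorname{div}V$. Integration by parts gives $\mathbb Es=0$ and $\mathbb E[fs]=\mathbb ED_Vf$. It also gives
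$$\mathbb Es^2=\mathbb ED_Vs=\mathbb E\Big[Q(V)+\sum_a\varphi_a'^2\Big].$$
Now apply Cauchy–Schwarz. ∎

## B. Gamma processes and the posterior

We use three standard facts.

**(P1)** The mass $S_k\sim\mathrm{Gamma}(\alpha)$ is independent of the sociabilities, and $\log S_k$ has exponential tails. The points $-u_a$ have mean density $\alpha(1-e^{-s})^{\alpha-1}$ on $s>0$. Let $Y_k=\sum_a\omega_a^{1/2}$, summed over type $k$. By Campbell's formula, $S_k^{1/2}Y_k=\sum_aw_a^{1/2}$ has all moments. By independence, so does $Y_k$.

**(P2)** Put $\tau_k=t\prod_{l\ne k}S_l$. Given the other types, a node of type $k$ is inactive with probability $e^{-\tau_kw_a}$. By thinning, the number of active nodes is Poisson with mean $\alpha\log(1+\tau_k)$. The total inactive weight $w_{*k}$ has law $\mathrm{Gamma}(\alpha)/(1+\tau_k)$. In particular, $G_k=\tau_kw_{*k}$ has bounded moments.

**(P3)** Since $\nu/\alpha$ is the Gumbel distribution function,
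$$\nu^{*m}(s)=\frac{\alpha^m}{(m-1)!}\,\mathbb E(s-\xi_1-\dots-\xi_m)_+^{m-1}\qquad(m\ge2),$$
where the $\xi_j$ are independent Gumbel variables. Hence $\nu^{*m}(s)\le C(1+s_+)^{m-1}$, and $\nu^{*m}(s)\sim\alpha^ms^{m-1}/(m-1)!$ as $s\to\infty$.

Pool the inactive nodes of type $k$ into one *star* node of weight $w_{*k}$. Let $x$ be the vector of depths of the active nodes and the stars. By (P2), its dimension has mean $O(L)$. Every moment of its dimension and of $|x|$ is bounded by a polynomial in $L$. A cell containing the star of type $k$ is absent, and has rate $G_k\prod_{l\neq k}\omega_{i_l}$.

**Lemma B.1.** *Given $\mathcal E$, the vector $x$ has density proportional to $e^{-U}$, where*
$$U=\sum_aw_a+\alpha\sum_kx_{*k}+\sum_{i\notin\mathcal E}\lambda_i-\sum_{i\in\mathcal E}\log(1-e^{-\lambda_i}).\tag{3}$$
*The sums run over the nodes and cells of the pooled tensor. With $h_i=\sum_kh_{i_k}$, the Hessian form is*
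$$Q(h)=\sum_aw_ah_a^2+\sum_iq_ih_i^2.$$
*Here $q_i>0$, and $q_i$ is bounded away from $0$ and $\infty$ when $z_i$ is bounded.*

*Proof.* Apply the multivariate Mecke formula to the active nodes. They contribute $\prod_a\nu(x_a)$. The remaining nodes form independent copies of the Gamma processes. They enter the likelihood
$$\exp\Big(-t\prod_kS_k\Big)\prod_{i\in\mathcal E}(e^{\lambda_i}-1)$$
only through their total masses. Each mass is $\mathrm{Gamma}(\alpha)$, so its depth has density proportional to $\exp(-\alpha x-e^{-x})$. This gives (3).

Differentiating, $q_i=\lambda_i$ for an absent cell. For a present cell, $q_i$ is the value of $-\lambda\frac{d}{d\lambda}\frac{\lambda}{e^\lambda-1}>0$ at $\lambda_i$. ∎

The same two formulas define $q_i$ for every cell of the original infinite tensor. Given the weights, these variables are independent, with means
$$I(z_i)=\frac{\lambda_i^2}{e^{\lambda_i}-1}.$$
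We have $\int e^{sz}I(z)\,dz=\Gamma(2+s)\zeta(2+s)$. Therefore, with $\bar z=\int zI\big/\int I$,
$$\int(z-\bar z)^2I(z)\,dz=J.$$

We use Lemma A.1 in two ways. First, suppose that $\operatorname{Lip}(f)\le C$, and that $(D_hf)^2\le\Psi\,Q(h)$ for all $h$ on an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt L}$. Take $\delta$ to be a sufficiently large negative power of $L$ in (1), and average over $\mathcal E$. This gives
$$\mathbb E\operatorname{Var}(f\mid\mathcal E)\le\mathbb E[\Psi;\mathcal G]+O(L^{-2K}).\tag{4}$$
The same error term holds when we sum over one function per active node.

Second, define $\operatorname{cost}(V)=\mathbb E[Q(V)+\sum_a\varphi_a'^2]$. Averaging (2) and applying Cauchy–Schwarz gives
$$\mathbb E\operatorname{Var}(f\mid\mathcal E)\ge(\mathbb ED_Vf)^2/\operatorname{cost}(V).\tag{5}$$

## C. Rigidity for three or more types

**Lemma C.1.** *Let $K\ge3$, fix $\eta\in(0,1/4)$, and put $\rho=L^{1-K/2}$. Call a node shallow if $x_a\le(1-\eta)L$. There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt L}$, on which all shallow nodes are active, $|\log S_k|\le\sqrt L$ for all $k$, and the following holds.*

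*For every $h$ with $Q(h)\le1$, there are $\gamma,b_1,\dots,b_K$ with $|\gamma|\le CL^{(1-K)/2}$ and $\sum_kb_k=-\gamma L$ such that, for each shallow node $a$ of type $k$,*
$$|h_a-\gamma x_a-b_k|\le C\rho,\tag{6}$$
$$|D_hu_a-\gamma u_a|\le C\rho,\qquad|D_h\ell-\gamma\ell|\le C\rho.\tag{7}$$

*Proof.* Put $N=\lfloor\eta L/8\rfloor$ and $m_a=\lfloor x_a\rfloor$. Let $A_k$ be the set of values $m_a$ of type $k$. Define $\mathcal G$ by the following conditions.

- **(G1)** $|\log S_k|\le\sqrt L$ for all $k$, and at most $L^2$ nodes are active.
- **(G2)** Every node of depth at most $L-N/2$ is active. The nodes that are not shallow have total weight at most $e^{-L/2}$.
- **(G3)** Each type has at least $cL$ nodes with depth in $[0,\eta L/(2K)]$.
- **(G4)** Take any list of at most four conditions on $y$, each of the form $s\pm y\in A_k$, where $s$ is an integer, $|s|\le2L$, and $s\pm y\ge0$ on $[N,2N]$. Then at least $cL$ integers $y\in[N,2N]$ satisfy the whole list.

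The probability bounds for (G1)–(G3) follow from (P1), (P2), Poisson tails and Markov's inequality. For (G4), the events $\{m\in A_k\}$ with $m\ge0$ are independent, and each has probability at least $1-e^{-\alpha/e}$. So the count for a given list has mean at least $cL$, and each event changes it by at most four. McDiarmid's inequality and a union bound over the $O(L^4)$ lists give failure probability at most $Ce^{-cL}$.

Now work on $\mathcal G$, and let $Q(h)\le1$.

**Reduction to three types.** Fix $k\ge3$. From each type outside $\{1,2,k\}$, choose one of the nodes in (G3). There are at least $cL^{K-3}$ choices, and they determine disjoint slices of the tensor. Hence some slice satisfies
$$\sum_{i\text{ in the slice},\ |z_i|\le4}h_i^2\le\beta^2:=CL^{3-K}.\tag{8}$$
Rename $k$ as $3$. Let $M$ be the integer part of $L$ minus the chosen depths, so that $(1-\eta/2)L-1\le M\le L$. A triple of active nodes whose values $m_a$ sum to $M$ or $M+1$ gives a cell in (8).

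For each $m\in A_l$, fix one representative node and write $h_l(m)$ for its coordinate. All representatives used below have depth at most $L-N/2$, so they are active.

**Analysis of the increments.** For $l\in\{1,2\}$ and $0\le j\le N$, put
$$P_l(j)=\{m:\ m,\,m+j\in A_l\cap[N,3N]\},\qquad\nabla_jh_l(m)=h_l(m+j)-h_l(m).$$
Let $j'\in\{j,j+1\}$ with $j'\le N$. Join $m\in P_1(j)$ to $m'\in P_2(j')$ when $m''=M-m-m'-j$ lies in $A_3$. For a joined pair, the values of $h_i$ at $(m+j,m',m'')$ and $(m,m'+j',m'')$ differ by $\nabla_jh_1(m)-\nabla_{j'}h_2(m')$. By (8), the squares of these differences sum to at most $4\beta^2$.

By (G4), each $m\in P_1(j)$ has at least $cL$ neighbors, and any two vertices of $P_2(j')$ have at least $cL$ common neighbors. So every pair $(m,m')$ is connected by at least $cL^2$ walks of length three. Each edge lies on at most $CL^2$ such walks in total. Summing along the walks gives
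$$\sum_{m\in P_1(j)}\sum_{m'\in P_2(j')}\big(\nabla_jh_1(m)-\nabla_{j'}h_2(m')\big)^2\le C\beta^2.$$
Let $\Delta(j)$ be the mean of $\nabla_jh_1$ on $P_1(j)$. Expanding around $\Delta(j)$, the cross term vanishes, and we obtain
$$\sum_{P_1(j)}(\nabla_jh_1-\Delta(j))^2+\sum_{P_2(j')}(\nabla_{j'}h_2-\Delta(j))^2\le C\beta^2/L.\tag{9}$$
Thus the average of either increment over any $cL$ or more points is within $C\beta/L$ of $\Delta(j)$. In particular, both $\Delta(0)=0$ and $\Delta(1)$ are close to the average of $\nabla_1h_2$. Hence $|\Delta(1)|\le C\beta/L$.

**Analysis of the slope.** Let $j_1,j_2\ge0$ with $j_1+j_2\le N$. Average the identity
$$\nabla_{j_1+j_2}h_1(m)=\nabla_{j_1}h_1(m)+\nabla_{j_2}h_1(m+j_1)$$
over the $m\in[N,2N]$ for which $m,\ m+j_1,\ m+j_1+j_2\in A_1$. By (G4) and (9),
$$|\Delta(j_1+j_2)-\Delta(j_1)-\Delta(j_2)|\le\theta:=C\beta/L.$$
Put $\gamma=\Delta(N)/N$, $g(j)=\Delta(j)-\gamma j$, and $g^*=\max_j|g(j)|$. For $j\le N/2$, doubling gives $|g(j)|\le(g^*+\theta)/2$. For $j>N/2$, the identity $g(N)=0$ gives $|g(j)|\le|g(N-j)|+\theta$. Therefore $g^*\le3\theta$, and
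$$|\gamma|\le|\Delta(1)|+3\theta\le CL^{(1-K)/2}.$$

**Analysis of individual nodes.** Let $a,a'$ be shallow nodes of the same type among the three, with $j=m_{a'}-m_a\in[0,N]$. Choose $l\in\{1,2\}$ different from their type. By (G4), there are at least $cL$ values $m\in P_l(j)\cap[N,2N]$ for which $m''=M-m_{a'}-m$ is occupied in the remaining type.

The values of $h_i$ at $(a',m,m'')$ and $(a,m+j,m'')$ differ by $h_{a'}-h_a-\nabla_jh_l(m)$. Averaging over $m$, and using (8), (9) and $g^*\le3\theta$, we get
$$|h_{a'}-h_a-\gamma j|\le C\beta/\sqrt L\le C\rho.$$
All depths are at least $-\sqrt L$ by (G1). By (G4), any two shallow nodes of one type are therefore connected by $O(1/\eta)$ such steps. This proves (6) for types $1,2,k$.

Type 1 has two shallow nodes at distance at least $L/2$. So the slopes obtained for different $k$ agree within $C\rho/L$, and one slope serves for all types.

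Next, take $a'$ with depth in $[L/2,L/2+N+2]$. The at least $cL$ cells $(a',m,m'')$ above then contain only shallow nodes. By (8), one of them has $|h_i|\le C\rho$. Together with (6), this gives $\gamma L+\sum_kb_k=O(\rho)$. We absorb the error into $b_1$.

**Analysis of the normalization.** We have $D_h\log S_k=-\bar h_k$, where $\bar h_k=\sum_a\omega_ah_a$ over type $k$. Recall that $\sum_aw_ah_a^2\le1$. By (G2) and Cauchy–Schwarz, the star and the other non-shallow nodes contribute at most $e^{\sqrt L-L/4}$ to $\bar h_k$.

Applying (6) at the heaviest node gives $|b_k|\le CLe^{\sqrt L}$. So the total sociability of the non-shallow nodes, multiplied by $|b_k|$, is also exponentially small. Bounding entropy by the logarithm of the number of nodes, we have
$$\sum_a\omega_a|x_a|\le\sqrt L+\log(L^2+1).$$
Since $|\gamma|\sqrt L\le C\rho$, it follows that $\bar h_k=b_k+O(\rho)$. Finally, $D_hu_a=\bar h_k-h_a$ and $D_h\ell=-\sum_k\bar h_k$, which give (7). ∎

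## D. Proofs of Theorems 3.1 and 3.2

We may assume $\varepsilon<1/2$.

**Upper bounds for $K\ge3$.** Apply Lemma C.1 with $\eta=\varepsilon/4$. On $\mathcal G$, every node with $u_a>-d$ is shallow. Hence
$$(D_hf_a)^2\le C(L^{2-K}+d^2L^{1-K})\,\mathbf 1\{u_a>-d\}\,Q(h).$$
Summing (4) over the nodes and using (P1) bounds $\mathcal R(d)$.

For $\mathcal R_n(d)$, let $\ell^\circ$ be $\ell$ clipped to $[L/2,2L]$. Put $d'=(1+\varepsilon/2)d$ and
$$g_a=\max(u_a/\ell^\circ,\,-d'/L).$$
On $\mathcal G$ we have $f_a=(\ell g_a+d)_+$. There, $\nabla g_a$ vanishes unless $a$ is shallow and $u_a>-2d$. For such nodes, the terms in $\gamma$ cancel in (7), which leaves $(D_hg_a)^2\le CL^{-K}Q(h)$. Therefore
$$\mathbb E\sum_a\operatorname{Var}(g_a\mid\mathcal E)\le CdL^{-K}.$$
By Chebyshev's inequality, $|\log(n\vee1)-\ell|\le e^{-L/4}$ outside an event of probability $Ce^{-c\sqrt L}$. The estimator
$$\big(\log(n\vee1)\,\mathbb E[g_a\mid\mathcal E]+d\big)_+$$
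takes values in $[0,d]$. It thus gives $\mathcal R_n(d)\le CL^{2-K}$.

**Upper bound for $K=2$.** Let $X_a$ count the active type-2 nodes that are not adjacent to $a$. Given $W_1$, the marking theorem shows that $X_a$ is independent of whether $a$ is active. It is Poisson with mean
$$\alpha\int_0^\infty(e^{-tw_av}-e^{-tS_1v})\frac{e^{-v}}v\,dv=\alpha\mu_a,\qquad\mu_a=\log\frac{1+tS_1}{1+tw_a}.$$
We estimate $f_a$ by $(d-X_a/\alpha)_+$. The event $|\log S_1|>\sqrt L$ contributes negligibly, so we work on its complement.

If $|u_a|\le(1-\varepsilon/2)L$, then $\mu_a=|u_a|+O(e^{-cL})$. The mean squared error is then $O(d)$ when $|u_a|\le2d$, and at most $d^2e^{-c|u_a|}$ otherwise. By (P1), these nodes contribute $O(d^2)$ in total.

Every other node has $f_a=0$ and $\mu_a\ge(1-\varepsilon/2)L-1$, so its mean squared error is at most $d^2e^{-cL}$. On average, only $O(L)$ of them are active. Hence $\mathcal R(d)\le Cd$.

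**A common step for the lower bounds.** Call a type-1 node *central* if $x_a\in[d/3,2d/3]$. For $d\ge d_0$, the following event $\mathcal F$ has probability at least $1/2$:

- $|\log S_1|\le d/12$;
- there are at least $\alpha d/6$ central nodes, and all are active;
- at most $2\alpha d$ type-1 nodes have $u_a>-d$.

On $\mathcal F$, central nodes have $d/4\le|u_a|\le3d/4$.

Put $F=(\sum_af_a^2)^{1/2}$, summed over the active type-1 nodes. The norm is 1-Lipschitz, so $\mathbb E\operatorname{Var}(F\mid\mathcal E)\le d\,\mathcal R(d)$.

Suppose a field $V$ satisfies $-D_Vu_a=y_a-H$ for type 1. Suppose also that $y_a\ge0$, that $y_a\ge d/4$ for central nodes on $\mathcal F$, and that $\mathbb EH^2\le C$. On $\mathcal F$ we then have $\sum_af_ay_a/F\ge cd^{3/2}$. Whenever $F>0$, we have $\sum_af_a/F\le\#\{a:u_a>-d\}^{1/2}$. Hence $-\mathbb ED_VF\ge cd^{3/2}-Cd^{1/2}$. For large $d_0$, (5) gives
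$$\mathcal R(d)\ge cd^2/\operatorname{cost}(V).\tag{10}$$

**The dilation.** Take $V_a=x_a-(L-\bar z)/K$ for all nodes, including the stars. Then $V_i=\bar z-z_i$. We bound the parts of the cost in turn.

- By (P1) and (P2), the terms $\sum_aw_aV_a^2$ and $\sum_a\varphi_a'^2$ have mean $O(L^2)$.
- The star cells contribute at most $C\sum_i(\lambda_i^{1/2}+\lambda_i^2)\le C\sum_k(G_k^{1/2}\prod_{l\ne k}Y_l+G_k^2)$, which has bounded mean.
- The other cells contribute at most the sum over the infinite tensor, whose mean is $\int I(z)(z-\bar z)^2\nu^{*K}(L-z)\,dz$.

By (P3) and dominated convergence,
$$\operatorname{cost}(V)\le(1+o(1))\frac{\alpha^KJ}{(K-1)!}L^{K-1}+O(L^2).\tag{11}$$
Here $-D_Vu_a=|u_a|-H$, with $H=\sum_b\omega_b|u_b|\le Y_1$. So (10) gives $\mathcal R(d)\ge cd^2L^{1-K}$ for $K\ge3$.

Moreover, $D_V\ell=L-\bar z-\sum_a\omega_ax_a$, summed over all types, has mean $L+O(1)$. Thus (5) and (11) prove all the lower bounds on the variance in Theorem 3.2, including the constant for $K\ge4$.

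**Moving one node.** Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\chi'|\le C/d$, equal to $1$ on $[d/3,2d/3]$ and supported in $[d/4,3d/4]$. For each active type-1 node $a$, let $V^a$ have the single nonzero coordinate $\chi(x_a)$. Then
$$-D_{V^a}f_a=\chi(x_a)(1-\omega_a)\mathbf 1\{u_a>-d\}.$$
Using $\mathcal F$, the sum of these terms has mean at least $cd$. By (P2) and (P3), the total cost of the fields is at most $CdL^{K-2}$. Apply (2) to each pair $(f_a,V^a)$, and then Cauchy–Schwarz over $a$ and $\mathcal E$. This gives $\mathcal R(d)\ge cL^{2-K}$.

**Opposite deformations for $K=2$.** Put $\varphi=d\cdot\chi$. Take $V_a=\varphi(x_a)$ on active nodes of type 1, $V_b=-\varphi(L-x_b)$ on active nodes of type 2, and $V=0$ on the stars.

In both types $|V_a|\le4|x_a|$. So $\sum_aw_aV_a^2$ and the star cells contribute $O(1)$ to the cost. Every other cell $i=(a,b)$ has $V_i=\varphi(x_a)-\varphi(x_a+z_i)$. These cells contribute at most
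$$\alpha^2\iint I(z)\big(\varphi(x+z)-\varphi(x)\big)^2dx\,dz\le\alpha^2\|\varphi'\|_2^2\int z^2I(z)\,dz\le Cd.$$
The derivative terms contribute at most $2\alpha\|\varphi'\|_2^2\le Cd$.

Now (10) applies with $y_a=\varphi(x_a)$ and $H=\sum_b\omega_bV_b\le4(|\log S_1|+Y_1)$, where the sum is over type 1. Hence $\mathcal R(d)\ge cd$. This completes the proof of Theorem 3.1.

**The exact constant.** For $K\le3$, the upper bound in Theorem 3.2 follows from $\operatorname{Var}\ell=K\operatorname{Var}\log S_1$. Let $K\ge4$, and fix $\eta\in(0,1/4)$ and $B>0$. Let $\mathcal C$ be the set of cells with $|z_i|\le B$ and all depths in $[0,(1-\eta)L]$. Define $z_B$ and $J_B$ like $\bar z$ and $J$, with the integrals restricted to $[-B,B]$. Put
$$\xi_i=z_B-z_i,\qquad\Xi=\sum_{i\in\mathcal C}q_i\xi_i^2,\qquad r_a=\sum_{i\in\mathcal C,\ i\ni a}q_i\xi_i.$$
On $\mathcal G$, let $Q(h)\le1$. By (6), we can write $h_i=\gamma\xi_i+\sum_k\tilde h_{i_k}$ on $\mathcal C$, with $|\tilde h_a|\le C\rho$. Here the constant $-\gamma z_B$ has been absorbed into type 1. Multiply by $q_i\xi_i$, sum over $\mathcal C$, and apply Cauchy–Schwarz. This gives
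$$|\gamma|\le\Xi^{-1/2}+C\rho\,\Xi^{-1}\sum_a|r_a|.\tag{12}$$

We first estimate $\Xi$. Let $\nu_\eta=\nu\mathbf 1_{[0,(1-\eta)L]}$. Rescaling the convolution $\nu_\eta^{*K}$ by $L$ gives
$$L^{1-K}\,\mathbb E\,\Xi\longrightarrow c_{\eta,B}:=\frac{\alpha^KJ_B(1-K\eta^{K-1})}{(K-1)!}.$$
In $\mathbb E\,\Xi^2$, pairs of cells with no common node contribute $(\mathbb E\,\Xi)^2$. Pairs sharing $m$ nodes contribute $O(L^{2K-2-m})$ for $1\le m<K$, and $O(L^{K-1})$ for $m=K$. Hence $L^{1-K}\Xi\to c_{\eta,B}$ in probability.

We next estimate $r_a$. The kernel $\kappa(z)=I(z)(z_B-z)\mathbf 1\{|z|\le B\}$ has integral zero, so it has a compactly supported primitive. Since $\nu_\eta$ has total variation at most $2\alpha$, we get $\|\kappa*\nu_\eta\|_1\le C$. Therefore
$$\|\kappa*\nu_\eta^{*j}\|_\infty\le CL^{j-2}\qquad(j\ge2).$$
Add a node $a$ at a given depth, and expand $\mathbb Er_a^2$ by the Mecke formula. Pairs of cells sharing $m\le K-3$ further nodes contribute $O(L^m\cdot L^{2(K-3-m)})$. Pairs sharing $K-2$ or $K-1$ further nodes contribute $O(L^{K-2})$. Since $K\ge4$, we obtain $\mathbb Er_a^2\le CL^{2K-6}$, uniformly in the depth. Thus $\mathbb E\sum_a|r_a|\le CL^{K-2}$.

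The second term of (12) is therefore $O_P(L^{-K/2})$, which is negligible compared with the first. Put $\Psi=\sup_{Q(h)\le1}(D_h\ell)^2$. By (7) and (12),
$$L^{K-3}\Psi\mathbf 1_{\mathcal G}\le c_{\eta,B}^{-1}+o_P(1).$$
By Lemma C.1, the left side is also bounded by a constant. Hence (4) gives
$$\limsup_{t\to\infty}L^{K-3}\,\mathbb E\operatorname{Var}(\ell\mid\mathcal E)\le c_{\eta,B}^{-1}.$$
Letting $\eta\to0$ and $B\to\infty$ proves the asymptotic formula.

**Consistency for $n$.** We have $\log n-\ell\to0$ in probability. So $\hat n=\exp\mathbb E[\ell\mid\mathcal E]$ is consistent for $K\ge4$.

Conversely, suppose a consistent estimator exists. Then two conditionally independent posterior copies $\ell,\ell'$ satisfy $\ell-\ell'\to0$ in probability. The law of $\ell-L$ is fixed and square integrable, so the convergence also holds in mean square. Thus $\mathbb E\operatorname{Var}(\ell\mid\mathcal E)\to0$, which forces $K\ge4$. ∎

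## E. Proof of Theorem 3.3

**Analysis of the supports.** Let $z_i^r$ be the log-rate of cell $i$ in community $r$. By (P1), the expected number of cells with $z_i^r\ge-s$ is $O((L+s)^K)$ for $s\ge0$. A union bound shows that, with probability tending to one, $\mathcal E_r$ contains every cell with $z_i^r\ge L^{1/4}$ and no cell with $z_i^r\le-L^{1/4}$.

Stick-breaking gives $-\log\omega_j=\Gamma_{j-1}-\log v_j$. Here $v_j\sim\mathrm{Beta}(1,\alpha)$, and $\Gamma_j=-\sum_{l\le j}\log(1-v_l)$ is a random walk with $\mathrm{Exp}(\alpha)$ steps. With probability tending to one, every cell with an index above $2\alpha L$ has $z_i^r\le-L/2$. Also, $\max_{j\le2\alpha L}|\log v_j|=O_P(\log L)$.

By the Donsker and Skorokhod theorems, we may therefore assume that, uniformly over the remaining cells,
$$z_i^r=L(1-|s|_1)-\sqrt{L/\alpha}\,\big(Z_r(s)+o(1)\big),\qquad s=\frac{i}{\alpha L}.$$
Here $Z_r(s)=\sum_kB^k_r(s_k)$, and the $B^k_r$ are independent Brownian motions. Let $m$ be the minimum of $Z_2-Z_1$ on the simplex $|s|_1=1$.

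Suppose $m>0$. A cell of $\mathcal E_2$ has $|s|_1\le1+o(1)$. If $|s|_1\le1-L^{-1/3}$, then $z_i^1\ge L^{1/4}$ directly. Otherwise $z_i^1-z_i^2\ge(m-o(1))\sqrt{L/\alpha}$, and again $z_i^1\ge L^{1/4}$. Hence $\mathcal E_2\subseteq\mathcal E_1$.

Suppose $m<0$. Choose $s^0$ in the relative interior of the simplex with $Z_2(s^0)<Z_1(s^0)$. Choose cells with $s\to s^0$ and
$$L(1-|s|_1)=\tfrac12\sqrt{L/\alpha}\,(Z_1+Z_2)(s^0)+O(1).$$
For large $L$, these cells lie in $\mathcal E_2\setminus\mathcal E_1$.

**Analysis of the limit.** Put $B_k=(B^k_2-B^k_1)/\sqrt2$ and $\xi=K^{-1}\sum_kB_k(1)$. The processes $B_k(s)-s\xi$ are jointly independent of $\xi$. So $m/\sqrt2$ is the sum of $\xi$ and an independent variable. It therefore has no atoms and has full support, which gives $\mathbb P(\mathcal E_2\subseteq\mathcal E_1)\to p_K>0$.

For $K=2$, the process $B_1(s)+B_2(1-s)$ has covariance $1-|s-s'|$. Slepian's formula states that this Gaussian process stays below $h$ on $[0,1]$ with probability
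$$\Phi(h)^2-\phi(h)\big(h\Phi(h)+\phi(h)\big),$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. Taking $h=0$ and using symmetry gives $p_2=\frac14-\frac1{2\pi}$.

**Analysis of the risk.** Replace the stick variable $v=\omega^1_{21}$ by an independent copy $v'$, and redraw community 2. This produces a pair $(\mathcal E',\bar\omega')$ with the same law as $(\mathcal E,\bar\omega)$. The Brownian limits are unchanged, and they are independent of $(v,v')$.

On $\{m>0\}$, both versions of community 2 are contained in $\mathcal E_1$, outside an event of vanishing probability. In that case $\mathcal E'=\mathcal E$. Every estimator $g$ therefore satisfies
$$2\,\mathbb E\big(g(\mathcal E)-\bar\omega\big)^2\ge\frac{\mathbb E[(v-v')^2;\ \mathcal E=\mathcal E']}{2R^2}\ge\frac{p_K\operatorname{Var}v}{R^2}-o(1).$$
Since $\operatorname{Var}v=\alpha/\big((1+\alpha)^2(2+\alpha)\big)$, the theorem follows. ∎
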